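\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uo}{\underline{\omega}}

\allowdisplaybreaks

\title{The exact suboptimality of instantaneous driver-assist controls in a generic second order traffic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiarello, Piccoli and Tosin proposed to select the headway $u$ recommended to driver-assist vehicles by optimising a macroscopic functional over an infinitesimal time horizon. We determine how much any other selection can gain. We work on a ring road with smooth positive data and speed $wu/(a+u)$, where $w$ is the maximum speed of a driver and $a>2e^{-3/2}$. First, we consider the congestion $\iint\rho^\alpha\,dx\,dt$, $\alpha>1$, in excess of its value in uniform traffic. We prove that, in the limit of vanishing control penalisation, the instantaneous feedback costs at most $\Lambda(R)$ times the optimum on every time horizon. Here $R$ is the ratio of the largest to the smallest maximum speed and $\Lambda(R)$ is an explicit Hardy-type constant, which increases from $\Lambda(1)=1$ towards $4$. Next, we construct examples showing that $\Lambda(R)$ is sharp. They also show that no monotone local feedback, continuous where the density increases and having a limit at vacuum, achieves a smaller worst-case ratio over all rings, horizons and data. Finally, for the penalised flux we prove that the sharp factor is $1+a$.
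\end{abstract}

\section{Introduction}
A driver-assist vehicle measures the traffic around it but knows little about the rest of the road or about the future. For this reason, its control is often designed to be \textit{instantaneous}: at each time, one takes the action which improves a given functional fastest. Such controls are explicit and easy to implement. However, their construction says nothing about their performance over a finite time horizon, where a planner with full information might do much better.

Controls of this kind enter the kinetic traffic models of~\cite{dimarco2022,tosin2019} at the level of binary interactions. In~\cite{CPT}, Chiarello, Piccoli and Tosin derive from such interactions a Generic Second Order Model (GSOM), in which the recommended headway is a macroscopic control. They pose two optimal control problems, for the congestion and for the flux, compute an instantaneous feedback for each and compare it numerically with a standard headway. The distance of these feedbacks from the optimum is not estimated there. General performance bounds for receding horizon controls are obtained in~\cite{grune2009,grune2008} and extended to mean-field dynamics in~\cite{herty2017}. They rest on a quantitative controllability assumption and may require a long prediction horizon to be informative. For ramp metering in the cell transmission model, \cite{schmitt2017} gives conditions under which a non-predictive local feedback is optimal, together with \textit{a posteriori} bounds when they fail.

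In this paper, we find the exact worst-case ratio between the feedbacks of~\cite{CPT} and the optimal controls, for the Follow-the-Leader speed function of that paper and smooth positive data, cf. Assumption~\ref{ass:main}. For the excess congestion, in the limit of vanishing penalisation, this ratio is
\begin{equation}
	\Lambda(R):=4\cos^2\beta, \qquad \text{where } \beta\in\left(0,\,\tfrac{\pi}{3}\right] \text{ solves } \quad 2(\pi-3\beta)\cot\beta=\log R
	\label{eq:Lambda}
\end{equation}
and $R\geq 1$ is the ratio of the largest to the smallest maximum speed of the drivers. The function $\Lambda$ is increasing, with $\Lambda(1)=1$, $\Lambda(1.1)\approx 1.09$, $\Lambda(2)\approx 1.54$ and $\Lambda(R)\to 4$ as $R\to+\infty$. Our results differ from the previous ones in three respects:
\begin{enumerate*}[label=\roman*)]
\item unlike~\cite{CPT}, we compare the feedback with all controls, after proving that the closed-loop congestion model has global smooth solutions;
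\item unlike~\cite{grune2009,grune2008,herty2017,schmitt2017}, we obtain an \textit{a priori} constant for an infinitesimal prediction horizon, which is sharp for the model at hand and independent of the road length, the time horizon, the density and the exponent in the functional;
\item we show that the same constant bounds from below the worst-case ratio of every feedback in a wide class of monotone local laws, cf. Assumption~\ref{ass:law}. Hence the limit feedback is minimax optimal in this class.
\end{enumerate*}

In Lagrangian coordinates, the limit closed-loop model is a one-dimensional total variation flow weighted by the maximum speed of the drivers. With a constant weight, this flow is known to coincide with total variation regularisation~\cite{briani2011,steidl2004}, hence with the taut string, which minimises all convex functionals at once, see~\cite{kirisits2019}. Thus the case $R=1$ of our bound is essentially known. The equivalence fails on general graphs~\cite{kirisits2019}, and with a variable weight the regularisation loses its semigroup property~\cite{hintermuller2017}. To deal with $R>1$ we decompose the congestion along the tree of the sublevel sets of the vehicle positions, an idea borrowed from topological persistence~\cite{bauer2010,edelsbrunner2010}. On each branch of the tree, the comparison of the feedback with an arbitrary control reduces to a truncated form of Hardy's inequality~\cite{HLP}. This is the origin of the number $4$.

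The paper is structured as follows. In Section~\ref{sect:problem}, we state the congestion problem. In Section~\ref{sect:closed_loop}, we solve the closed-loop model and let the penalisation vanish. In Section~\ref{sect:lower_bound}, we bound from below the cost of arbitrary controls (Theorem~\ref{thm:bound}). In Section~\ref{sect:sharp}, we construct the extremal examples (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:exact}). In Section~\ref{sect:flux}, we treat the flux. Section~\ref{sect:conclusions} discusses the scope of the results.

\section{The congestion control problem}
\label{sect:problem}
\subsection{Hydrodynamic model and instantaneous control}
On a ring of length $2L$, we consider the GSOM of~\cite{CPT}:
\begin{equation}
	\partial_t\rho+\partial_x(\rho v)=0, \qquad \partial_t(\rho w)+\partial_x(\rho wv)=0, \qquad v=\frac{wu}{a+u},
	\label{eq:GSOM}
\end{equation}
where $\rho$ is the density, $w$ the Lagrangian marker, i.e. the maximum speed, and $u=u(t,\,x)>0$ the recommended headway. The congestion functional is
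$$ J_\rho(u)=\int_0^T\int_0^{2L}\left(\rho^\alpha+\mu F(u)\right)dx\,dt, \qquad F(u)=u(\log u-1)+1\geq 0. $$
In~\cite[Section~4.1]{CPT} it is minimised over one time step $\Delta t$, with $\mu=\kappa\Delta t$. The limit $\Delta t\to 0^+$ gives the feedback
\begin{equation}
	(a+u)^2\log u=(1-\alpha)\frac{a}{\kappa}w\,\partial_x\rho^\alpha.
	\label{eq:feedback}
\end{equation}

\begin{assumption}
\label{ass:main}
Throughout the paper:
\begin{enumerate*}[label=(\roman*)]
\item $\alpha>1$ and $a>2e^{-3/2}$;
\item the initial data $\rho_0$, $w_0$ are smooth, periodic and strictly positive.
\end{enumerate*}
We set $\omega_-:=\min w_0$, $\omega_+:=\max w_0$ and $R:=\omega_+/\omega_-$.
\end{assumption}

The derivative of the left-hand side of~\eqref{eq:feedback} is $(a+u)(2\log u+1+a/u)$. It is positive for all $u>0$ precisely when $a>2e^{-3/2}$, which includes the value $a=1$ used in~\cite{CPT}. Therefore
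$$ \Phi(\sigma):=\frac{u}{a+u}, \qquad \text{where } (a+u)^2\log u=\sigma, $$
defines a smooth bijection $\Phi:\R\to(0,\,1)$ with $\Phi'>0$ and $\Phi(0)=\frac{1}{1+a}$.

Since~\eqref{eq:feedback} arises for $\mu\to 0^+$, we assess it through the congestion alone and regard $\kappa$ as a tuning parameter. We also subtract the congestion of uniform traffic, which no control can remove. Thus our cost is
\begin{equation}
	J:=\int_0^T\int_0^{2L}\left(\rho^\alpha-\bar{\rho}^\alpha\right)dx\,dt\geq 0,
	\label{eq:J}
\end{equation}
where $\bar{\rho}$ is the mean density. As $J_\rho\geq J+2LT\bar{\rho}^\alpha$, a lower bound on $J$ gives one on $J_\rho$ for every $\mu$.

\subsection{Lagrangian description}
We label the vehicle which starts from $x$ by $m(x):=\int_0^x\rho_0$. Let $X_0$ be the inverse of this map and let
$$ M:=m(2L), \qquad \omega:=w_0\circ X_0, \qquad \tau_0:=X_0', \qquad \bar{\tau}:=2L/M. $$
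We call \textit{motion} a locally Lipschitz function $X:[0,\,+\infty)\times\R\to\R$ such that
$$ X(0,\,\cdot)=X_0, \qquad X(t,\,m+M)=X(t,\,m)+2L, \qquad \tau:=\partial_mX\geq 0, \qquad 0\leq\partial_tX\leq\omega(m). $$
The vehicle trajectories under a smooth control $u>0$ form a motion, with $\tau=1/\rho$. Conversely, every smooth motion with $\tau>0$ and $0<\partial_tX<\omega$ is generated by such a control. The cost~\eqref{eq:J} becomes
$$ J(X)=\int_0^TE_X(t)\,dt, \qquad E_X(t):=\int_0^M\left(\tau^{1-\alpha}-\bar{\tau}^{1-\alpha}\right)dm\in[0,\,+\infty]. $$
We denote by $J^\ast$ the infimum of $J$ over all motions.

\begin{lemma}
$J^\ast$ is also the infimum of $J$ over the smooth controls $u>0$.
\end{lemma}
\begin{proof}
Extend a motion $X$ by $X_0$ for $t<0$. Given $\delta\in(0,\,1)$ and a smooth probability density $\chi$ supported in $(0,\,h)\times(-h,\,h)$, set
$$ \tilde{X}:=X_0+(1-\delta)(X-X_0)\ast\chi+\tfrac{\delta}{2}\omega_-t. $$
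For small $h$, this is a smooth motion with $0<\partial_t\tilde{X}<\omega$ and $\tilde{\tau}>(1-\delta)\tau\ast\chi$. Jensen's inequality gives $\int_0^T\int_0^M\tilde{\tau}^{1-\alpha}\leq(1-\delta)^{1-\alpha}\int_{-h}^T\int_0^M\tau^{1-\alpha}$. Let $h\to 0^+$ and then $\delta\to 0^+$.
\end{proof}

\section{Closed-loop dynamics}
\label{sect:closed_loop}
\subsection{Global existence}
Since $\partial_x=\tau^{-1}\partial_m$, system~\eqref{eq:GSOM}-\eqref{eq:feedback} reads
\begin{equation}
	\partial_t\tau=\partial_mv, \qquad v=\omega\Phi(\sigma), \qquad \sigma=\frac{\omega}{\kappa}\partial_mP(\tau),
		\qquad P(\tau):=-\frac{a\alpha(\alpha-1)}{\alpha+1}\tau^{-\alpha-1}.
	\label{eq:closed}
\end{equation}
Notice that $P'>0$ and $P''<0$. The equation is parabolic, but its flux saturates, so the formation of jumps has to be excluded.

\begin{proposition}
\label{prop:existence}
For every $\kappa>0$, equation~\eqref{eq:closed} with datum $\tau_0$ has a unique global smooth positive periodic solution. On $[0,\,T]$ it satisfies $\tau\leq\tau_T:=\max\tau_0+T\|\omega'\|_\infty$.
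\end{proposition}
\begin{proof}
The equation has the form $\partial_t\tau=a_1\partial_m^2\tau+a_0$, where $a_1>0$ and $a_0$ are smooth functions of $(m,\,\tau,\,\partial_m\tau)$ for $\tau>0$. By the classical theory in one space dimension~\cite{LSU}, it has a unique local smooth solution, which can be continued as long as $\tau$, $1/\tau$ and $\partial_m\tau$ stay bounded. We bound them for $t\leq T$, denoting by $C$ positive constants which may depend on $\kappa$ and $T$.

At a spatial maximum of $\tau$ we have $\sigma=0$ and $\partial_m\sigma\leq 0$. Hence $\partial_t\tau\leq\omega'\Phi(0)$ there, which gives $\tau\leq\tau_T$.

Let $q:=P'(\tau)\partial_mv$ and $B:=\omega^2\Phi'(\sigma)/\kappa>0$. Differentiating in time, we find
$$ \partial_tv=B\partial_m\!\left(P'(\tau)\partial_mv\right), \qquad \partial_tq=P'(\tau)\partial_m(B\partial_mq)+P''(\tau)(\partial_mv)^2. $$
By the maximum principle, $v\geq\min v(0,\,\cdot)>0$ and $q\leq C$. The first bound gives $\sigma\geq-C$. Since $\partial_mP(\tau)$ has zero mean, it follows that
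\begin{equation}
	\int_0^M|\partial_mP(\tau)|\,dm+\int_0^M|\sigma|\,dm\leq C.
	\label{eq:L1}
\end{equation}
At each time $\tau=\bar{\tau}$ somewhere, so $P(\tau)\geq-C$ and $1/\tau\leq C$.

The second bound, together with $\tau\leq\tau_T$, gives $\partial_m(v/\omega)\leq C_1$ for some $C_1>0$. Suppose that $1-v/\omega=a/(a+u)$ takes a small value $\epsilon$ at $m_0$. Then it is at most $2\epsilon$ on $[m_0-\epsilon/C_1,\,m_0]$. There $u\geq e$, hence $\sigma\geq(a+u)^2\geq a^2/(4\epsilon^2)$, so that $\int_0^M|\sigma|\,dm\geq a^2/(4C_1\epsilon)$. By~\eqref{eq:L1}, $\epsilon$ is bounded away from zero. Thus $\sigma$ is bounded, and so is $\partial_m\tau=\kappa\sigma/(\omega P'(\tau))$.
\end{proof}

We denote by $X^\kappa:=X_0+\int_0^tv\,dt'$ the corresponding motion.

\subsection{Limit of vanishing penalisation}
The motions $X^\kappa$ are Lipschitz continuous on bounded time intervals, uniformly in $\kappa$. We fix a motion $X^0$ which is their locally uniform limit along a sequence $\kappa_n\to 0^+$. Since $P'(\tau)\geq P'(\tau_T)$, for every $T$ there are numbers $\delta_\kappa\to 0$ such that, on $[0,\,T]$,
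\begin{equation}
	v\leq\delta_\kappa\omega \quad \text{where } \partial_m\tau\leq-\sqrt{\kappa}, \qquad\qquad
		v\geq(1-\delta_\kappa)\omega \quad \text{where } \partial_m\tau\geq\sqrt{\kappa}.
	\label{eq:bang}
\end{equation}
In the limit, a vehicle stops if the density increases ahead of it and travels at its maximum speed if the density decreases.

\begin{proposition}
\label{prop:limit}
For every $T>0$, $J(X^\kappa)\to J(X^0)$ as $\kappa\to 0^+$.
\end{proposition}
\begin{proof}
By~\eqref{eq:bang},
$$ 0\leq r_\kappa(t):=\int_0^M\left(\omega(\partial_m\tau)_+-v\partial_m\tau\right)dm\leq\omega_+M\sqrt{\kappa}+\omega_+\delta_\kappa\int_0^M|\partial_m\tau|\,dm. $$
Since $\int_0^M(\partial_m\tau)_+=\frac{1}{2}\int_0^M|\partial_m\tau|$, for small $\kappa$ we get
$$ \frac{1}{2}\frac{d}{dt}\int_0^M\tau^2\,dm=-\int_0^Mv\partial_m\tau\,dm\leq-\frac{\omega_-}{4}\int_0^M|\partial_m\tau|\,dm+\omega_+M\sqrt{\kappa}. $$
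Hence $\int_0^T\int_0^M|\partial_m\tau|$ is bounded uniformly in $\kappa$ and $\int_0^Tr_\kappa\,dt\to 0$. If $\tilde{\tau}$, $\tilde{v}$ correspond to another parameter $\tilde{\kappa}$, then $0\leq v,\,\tilde{v}\leq\omega$ implies
$$ \frac{1}{2}\frac{d}{dt}\int_0^M(\tau-\tilde{\tau})^2\,dm=\int_0^M(\tilde{v}-v)\partial_m\tau\,dm+\int_0^M(v-\tilde{v})\partial_m\tilde{\tau}\,dm\leq r_\kappa+r_{\tilde{\kappa}}. $$
Therefore the whole family $\partial_mX^\kappa$ converges in $C([0,\,T];\,L^2(0,\,M))$, necessarily to $\partial_mX^0$. Finally, $\sigma\Phi(\sigma)=(a+u)u\log u\geq-(a+1)/e$, whence
$$ \frac{a(\alpha-1)}{\alpha+1}\frac{d}{dt}\int_0^M\tau^{-\alpha}\,dm=-\kappa\int_0^M\sigma\Phi(\sigma)\,dm\leq\frac{\kappa M(a+1)}{e}. $$
So $\tau^{1-\alpha}$ is bounded in $L^{\alpha/(\alpha-1)}(0,\,M)$ uniformly in $t\leq T$ and $\kappa\leq 1$, and Vitali's theorem concludes the proof.
\end{proof}

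We describe $X^0$ by test functions, as in the theory of viscosity solutions~\cite{CIL}. A smooth function $\varphi$ \textit{touches $X$ from above} at $(t_0,\,m_0)$, $t_0>0$, if $X-\varphi$ has there a local maximum relative to $\{t\leq t_0\}$. It touches $X$ \textit{from below} in the case of a minimum. The \textit{parabolic boundary} of a rectangle $Q=[t_1,\,t_2]\times[m_1,\,m_2]$ consists of the sides $t=t_1$, $m=m_1$ and $m=m_2$.

\begin{lemma}
\label{lem:comparison}
If $\varphi$ touches $X^0$ from above at a point where $\partial_m^2\varphi<0$, then $\partial_t\varphi\leq 0$ there. If it touches $X^0$ from below at a point where $\partial_m^2\varphi>0$, then $\partial_t\varphi\geq\omega$ there. Consequently, for every affine function $A=A(m)$, each of the inequalities
$$ \mathrm{(i)}\ \ X^0\leq A, \qquad\qquad \mathrm{(ii)}\ \ X^0\geq A+(t-t_1)\min_{[m_1,\,m_2]}\omega $$
holds in $Q$ provided it holds on the parabolic boundary of $Q$.
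\end{lemma}
\begin{proof}
Adding $(t-t_0)^2+(m-m_0)^4$ to $\varphi$, we make the maximum strict. Then $\varphi$ touches $X^{\kappa_n}$ from above at points converging to $(t_0,\,m_0)$. At these points $\partial_m\tau\leq\partial_m^2\varphi\leq-\sqrt{\kappa_n}$ for large $n$, so $\partial_t\varphi\leq v\leq\delta_{\kappa_n}\omega_+$ by~\eqref{eq:bang}. This proves the first claim, and the second is symmetric.

Let $\psi:=t-t_1+(m-m_1)(m_2-m)$ and $\nu>0$. By the first claim, $X^0-A-\nu\psi$ attains its maximum over $Q$ on the parabolic boundary. Letting $\nu\to 0^+$ gives (i). For (ii), subtract $\nu\psi$ from the right-hand side and use the second claim.
\end{proof}

\section{A lower bound for arbitrary controls}
\label{sect:lower_bound}
In this section, we prove that no control, even with full knowledge of the road, reduces the cost of the limit feedback by more than the factor~\eqref{eq:Lambda}.

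\begin{theorem}
\label{thm:bound}
Under Assumption~\ref{ass:main}, for every $T>0$ and every motion $X$,
$$ J(X)\geq\frac{1}{\Lambda(R)}\lim_{\kappa\to 0^+}J(X^\kappa). $$
\end{theorem}

\begin{remark}
The limit $\kappa\to 0^+$ cannot be dropped. If $\rho_0$ is constant and $w_0$ is not, then $J^\ast=0$. On the other hand, $J(X^\kappa)>0$ because $\partial_t\tau=\omega'/(1+a)$ at $t=0$.
\end{remark}

\subsection{A Hardy-type inequality}
We begin with a model problem. Given a non-increasing function $W:(0,\,\ell)\to[\omega_-,\,\omega_+]$, let
\begin{equation}
	G(y):=\int_0^y\frac{dz}{W(z)}, \qquad H(y):=\sup_{0<z<y}\frac{y-z}{W(z)}, \qquad D(t):=\sup_{0<z<\ell}\left(\ell-z-tW(z)\right)_+.
	\label{eq:GHD}
\end{equation}
One may think of a line of vehicles, in which the one located at $z$ has maximum speed $W(z)$. If each vehicle starts only when those behind reach it, the stretch $(0,\,y)$ is vacated at time $G(y)$. If they all start at once, it is vacated at time $H(y)$. Since $H(y)>t$ if and only if $y>\inf_z(z+tW(z))$, we have
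\begin{equation}
	\int_0^\ell H(y)\,dy=\int_0^{+\infty}D(t)\,dt.
	\label{eq:HD}
\end{equation}

The ratio $G/H$ is not bounded uniformly in $R$: for $W(z)=\max\{1,\,R-z\}$ it equals $1+\log R$ at $y=R$. The ratio of the integrals, instead, stays below $4$.

\begin{lemma}
\label{lem:hardy}
We have $\int_0^\ell G\leq\Lambda(R)\int_0^\ell H$. For every $\ell>0$, equality holds for some continuous non-increasing $W$ with $W(0)=\omega_+$ and $W(\ell)=\omega_-$.
\end{lemma}
\begin{proof}
By homogeneity, we may assume $\omega_-=1$ and $\omega_+=R$. The function $D$ is convex, non-increasing, $R$-Lipschitz and vanishes for $t\geq\ell$. For $r>0$, let
$$ f(r):=\left|\{t>0\,:\,-D'(t)>r\}\right|, \qquad \zeta(r):=\int_0^rf(s)\,ds. $$
Then $f$ is bounded, non-increasing and zero for $r\geq R$. Moreover, $D(t)=\int_0^R(f(r)-t)_+\,dr$. By~\eqref{eq:HD},
\begin{equation}
	\int_0^\ell H\,dy=\frac{1}{2}\int_0^Rf^2\,dr.
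	\label{eq:H.f}
\end{equation}
For $t=f(r)$ we have $D(t)+rt=\zeta(r)$. Hence $W(z)\leq r$ implies $\ell-z\leq\zeta(r)$, and
\begin{equation}
	\int_0^\ell G\,dy=\int_0^\ell\frac{\ell-z}{W(z)}\,dz=\int_1^{+\infty}\frac{1}{r^2}\int_{\{W\leq r\}}(\ell-z)\,dz\,dr
		\leq\frac{1}{2}\int_1^{+\infty}\frac{\zeta^2(r)}{r^2}\,dr.
	\label{eq:G.f}
\end{equation}

We compare~\eqref{eq:H.f} and~\eqref{eq:G.f} by the classical method of a positive eigenfunction; see~\cite{dimitrov2024} for the related sharp Hardy constant on a bounded interval. With $\beta$ as in~\eqref{eq:Lambda} and $\xi:=\frac{1}{2}\tan\beta$, define
$$ f_\ast(r):=1 \quad \text{for } 0<r\leq 1, \qquad f_\ast(r):=\frac{\sin(2\beta+\xi\log r)}{\sqrt{r}\sin 2\beta} \quad \text{for } 1\leq r\leq R, $$
and $f_\ast(r):=0$ for $r>R$. As $\xi\log R=\pi-3\beta$, the function $f_\ast$ is positive on $(0,\,R]$. Let $\zeta_\ast(r):=\int_0^rf_\ast$. Direct differentiation shows that, on $[1,\,R]$,
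$$ \zeta_\ast(r)=\frac{\sqrt{r}\sin(\beta+\xi\log r)}{\sin\beta}, \qquad \Lambda f_\ast'(r)=-\frac{\zeta_\ast(r)}{r^2},
	\qquad \Lambda f_\ast(R)=\frac{2\cos\beta}{\sqrt{R}}=\frac{\zeta_\ast(R)}{R}, $$
where $\Lambda=\Lambda(R)$. Therefore
$$ \int_{\max\{1,\,s\}}^{+\infty}\frac{\zeta_\ast(r)}{r^2}\,dr=\Lambda f_\ast(s), \qquad 0<s<R. $$
The Cauchy-Schwarz inequality gives $\zeta^2(r)\leq\zeta_\ast(r)\int_0^{\min\{r,\,R\}}f^2/f_\ast$. Dividing by $r^2$ and exchanging the integrals, we obtain
\begin{equation}
	\int_1^{+\infty}\frac{\zeta^2(r)}{r^2}\,dr\leq\Lambda\int_0^Rf^2\,dr,
	\label{eq:hardy}
\end{equation}
with equality for $f=f_\ast$. This proves the first claim.

Take now $\ell=\zeta_\ast(R)$ and $W(z)=\max\{1,\,\zeta_\ast^{-1}(\ell-z)\}$, the inverse being that of $\zeta_\ast$ on $[0,\,R]$. For $r\geq 1$ we have $W(z)\leq r$ if and only if $\ell-z\leq\zeta_\ast(r)$. Thus the identities in~\eqref{eq:G.f} and the equality case of~\eqref{eq:hardy} give $\int_0^\ell G=\frac{\Lambda}{2}\int_0^Rf_\ast^2$. Furthermore,
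$$ D(t)\leq\max_{0\leq r\leq R}\left(\zeta_\ast(r)-rt\right)\leq\int_0^R(f_\ast(r)-t)_+\,dr, $$
so that $\int_0^\ell H\leq\frac{1}{2}\int_0^Rf_\ast^2$. Hence equality holds in the lemma. A dilation of $z$ preserves the ratio of the two integrals and yields any other $\ell$.
\end{proof}

\subsection{Valleys and their lifetimes}
For a motion $X$ and $c>0$, let
$$ e_X(t,\,c):=\int_0^M(c-\tau)_+\,dm \quad \text{if } c\leq\bar{\tau}, \qquad e_X(t,\,c):=\int_0^M(\tau-c)_+\,dm \quad \text{if } c>\bar{\tau}. $$
Since $\tau$ has mean $\bar{\tau}$, Taylor's formula at $\bar{\tau}$ with integral remainder gives
\begin{equation}
	E_X(t)=\alpha(\alpha-1)\int_0^{+\infty}e_X(t,\,c)\,c^{-\alpha-1}\,dc.
	\label{eq:layer}
\end{equation}
We compare the motions for each $c$ separately. By Sard's theorem, we may assume that $c\neq\bar{\tau}$ is a regular value of $\tau_0$. We set
$$ Y:=X-cm, \qquad Y_0:=X_0-cm, \qquad d:=M(\bar{\tau}-c)\neq 0. $$
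Then $Y$ is non-decreasing in $t$ and $Y(t,\,m+M)=Y(t,\,m)+d$. Moreover, $Y_0$ has finitely many critical points in each period. For every $y\in\R$, the set $\{Y_0<y\}$ consists therefore of one half-line and finitely many bounded intervals.

We call \textit{valley} a pair $(I,\,y)$, where $I$ is one of these bounded intervals. Its \textit{lifetime} under the motion $X$ is
$$ \theta_X(I,\,y):=\sup\Bigl\{t\geq 0\,:\,\min_{\bar{I}}Y(t,\,\cdot)<y\Bigr\}\in(0,\,+\infty]. $$
For a non-negative function $\psi$ of the valleys which, like $\theta_X$, is invariant under $(I,\,y)\mapsto(I+M,\,y+d)$, we write $\int_\cV\psi:=\int_0^{|d|}\sum_I\psi(I,\,y)\,dy$.

\begin{lemma}
\label{lem:valleys}
For every motion $X$,
$$ \int_0^Te_X(t,\,c)\,dt\geq\int_\cV\min\{\theta_X,\,T\}, $$
and equality holds for $X=X^0$.
\end{lemma}
\begin{proof}
Fix $t$ and let $n(t,\,y)$ be the number of bounded components of $\{Y(t,\,\cdot)<y\}$. For almost every $y$, the level set $\{Y(t,\,\cdot)=y\}$ is finite and $\partial_mY$ exists and is non-zero on it. If $d>0$, its points with $\partial_mY<0$ are exactly the left endpoints of the bounded components. If $d<0$, its points with $\partial_mY>0$ are exactly their right endpoints. In both cases, the area formula and periodicity give
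$$ e_X(t,\,c)=\int_0^{|d|}n(t,\,y)\,dy. $$
Now $\{Y(t,\,\cdot)<y\}\subseteq\{Y_0<y\}$, and a valley $(I,\,y)$ contains a component of the former set if and only if $t<\theta_X(I,\,y)$. Hence
\begin{equation}
	n(t,\,y)\geq\#\{I\,:\,\theta_X(I,\,y)>t\},
	\label{eq:count}
\end{equation}
and the inequality follows by integration.

Let $X=X^0$ and let $m_1<m_2$ belong to the same component of $\{Y_0<y\}$, with $Y(t,\,m_i)<y$ for $i=1,\,2$. The maximum of $Y$ on the parabolic boundary of $[0,\,t]\times[m_1,\,m_2]$ is less than $y$. By Lemma~\ref{lem:comparison}(i), $Y(t,\,\cdot)<y$ on $[m_1,\,m_2]$. Thus each component of $\{Y_0<y\}$ contains at most one component of $\{Y(t,\,\cdot)<y\}$, and the half-line contains the unbounded one. Therefore~\eqref{eq:count} is an equality.
\end{proof}

As $y$ grows, the valleys merge and form a tree. We cut this tree into branches, on each of which we recover the model problem~\eqref{eq:GHD}. For a local minimum point $b$ of $Y_0$ and $y>Y_0(b)$, let $I_b(y)$ be the component of $\{Y_0<y\}$ containing $b$. For a bounded interval $I$, let $\uo(I):=\min_{\bar{I}}\omega$.

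\begin{lemma}
\label{lem:branches}
There are finite numbers $\ell_b\geq 0$, indexed by the local minimum points $b\in[0,\,M)$ of $Y_0$, such that $V_b(z):=(I_b(Y_0(b)+z),\,Y_0(b)+z)$ is a valley for $0<z<\ell_b$ and
\begin{equation}
	\int_\cV\psi=\sum_b\int_0^{\ell_b}\psi(V_b(z))\,dz
	\label{eq:branches}
\end{equation}
for every $\psi$ as above. Moreover, let $G_b$, $H_b$ be the functions~\eqref{eq:GHD} associated with the non-increasing function $W_b(z):=\uo(I_b(Y_0(b)+z))$. Then, for $0<z<\ell_b$ and every motion $X$,
\begin{equation}
	\theta_{X^0}(V_b(z))\leq G_b(z), \qquad \theta_X(V_b(z))\geq H_b(z).
	\label{eq:lifetimes}
\end{equation}
\end{lemma}
\begin{proof}
For every local minimum point $b\in\R$ set $g_b(y):=\int_{Y_0(b)}^yds/\uo(I_b(s))$, as long as $I_b(y)$ is bounded. We claim that every valley satisfies
\begin{equation}
	\theta_{X^0}(I,\,y)\leq\max_{b\in I}g_b(y).
	\label{eq:path}
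\end{equation}
Fix $h>0$ and let $y_k:=y-kh$, $I_0:=I$. If $I_k$ contains valleys of level $y_{k+1}$, let $I_{k+1}$ be one with the longest lifetime. Otherwise, stop and set $n:=k$. Write $\theta_k:=\theta_{X^0}(I_k,\,y_k)$ for $k\leq n$ and $\theta_{n+1}:=0$.

We proceed backwards from $k=n$. At time $\theta_{k+1}$ we have $Y\geq y_{k+1}$ on $\bar{I}_k$, while $Y\geq y_k$ at the endpoints of $I_k$ at all times. Lemma~\ref{lem:comparison}(ii), applied on a time interval of length $h/\uo(I_k)$, gives $\theta_k\leq\theta_{k+1}+h/\uo(I_k)$. If $b\in I_n$ is a local minimum point, then $I_k=I_b(y_k)$ for all $k\leq n$. Since $\uo(I_b(\cdot))$ is non-increasing,
$$ \theta_0\leq\frac{h}{\omega_-}+\sum_{k=1}^n\int_{y_k}^{y_{k-1}}\frac{ds}{\uo(I_b(s))}\leq\frac{h}{\omega_-}+g_b(y). $$
Letting $h\to 0^+$ proves~\eqref{eq:path}.

Assign each valley $(I,\,y)$ to the leftmost point $b$ which attains the maximum in~\eqref{eq:path}. If $Y_0(b)<y'<y$ and $b'\in I_b(y')$ is a local minimum point, then $I_{b'}(s)=I_b(s)$ for $s\geq y'$. Hence $g_b-g_{b'}$ takes the same value at $y$ and $y'$, and $(I_b(y'),\,y')$ is also assigned to $b$. The levels of the valleys assigned to $b$ form therefore an interval with endpoints $Y_0(b)$ and $Y_0(b)+\ell_b$. Here $\ell_b$ is finite because $I_b(y)$ is unbounded for large $y$. The assignment commutes with the translation by one period, which gives~\eqref{eq:branches}. The first inequality in~\eqref{eq:lifetimes} is~\eqref{eq:path}.

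Finally, for $0<z'<z$ the closure of $I_b(Y_0(b)+z')$ contains a point $m$ with $\omega(m)=W_b(z')$. At this point $Y(t,\,m)\leq Y_0(b)+z'+tW_b(z')$, whatever the motion. Hence $\theta_X(V_b(z))\geq(z-z')/W_b(z')$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Since $H_b$ is non-decreasing, there is $\ell_b'\in[0,\,\ell_b]$ such that $H_b\leq T$ on $(0,\,\ell_b')$ and $H_b>T$ on $(\ell_b',\,\ell_b)$. Lemma~\ref{lem:hardy} on $(0,\,\ell_b')$ and $\Lambda(R)\geq 1$ give
$$ \int_0^{\ell_b}\min\{G_b,\,T\}\,dz\leq\int_0^{\ell_b'}G_b\,dz+T(\ell_b-\ell_b')\leq\Lambda(R)\int_0^{\ell_b}\min\{H_b,\,T\}\,dz. $$
Summing over $b$ and using Lemmas~\ref{lem:valleys} and~\ref{lem:branches}, we obtain
\begin{equation}
	\int_0^Te_{X^0}(t,\,c)\,dt\leq\Lambda(R)\int_0^Te_X(t,\,c)\,dt \qquad \text{for almost every } c>0.
	\label{eq:levelwise}
\end{equation}
The theorem follows from~\eqref{eq:layer} and Proposition~\ref{prop:limit}.
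\end{proof}

\begin{remark}
If $\rho^\alpha$ is replaced by any convex function $\Gamma(\rho)$ of class $C^2$, then~\eqref{eq:layer} holds with the non-negative weight $c^{-3}\Gamma''(1/c)$ in place of $\alpha(\alpha-1)c^{-\alpha-1}$. By~\eqref{eq:levelwise}, the single motion $X^0$ is within the factor $\Lambda(R)$ of the optimum for all these measures of congestion and all horizons at once.
\end{remark}

\section{Sharpness and a lower bound for local feedbacks}
\label{sect:sharp}
\subsection{Local feedback laws}
One might hope to improve on $\Lambda(R)$ by another recommended headway of the form $u=s_d(\rho,\,\partial_x\rho,\,w)$, fixed independently of the ring, the horizon and the data. In Lagrangian coordinates, this amounts to a law $\partial_tX=\cG(\partial_mX,\,\partial_m^2X,\,\omega)$. Our construction involves its values only for $\partial_m^2X<0$, i.e. where the density increases.

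\begin{assumption}
\label{ass:law}
The function $\cG=\cG(c,\,\eta,\,\omega)\in[0,\,\omega]$, defined for $c>0$, $\eta<0$ and $\omega\in[\omega_-,\,\omega_+]$, is such that:
\begin{enumerate}[label=(\roman*)]
\item $\cG$ is continuous and non-decreasing in $\eta$;
\item $\cG(c,\,0^-,\,\omega)$ converges to a limit $v_\infty(\omega)$ as $c\to+\infty$, uniformly in $\omega$.
\end{enumerate}
\end{assumption}

The monotonicity excludes backward diffusion, while (ii) says that the speed has a limit at vacuum. We say that a motion $X$ \textit{obeys} $\cG$ if the following holds at every point where a smooth $\varphi$ with $\partial_m\varphi>0$ and $\partial_m^2\varphi<0$ touches $X$:
$$ \partial_t\varphi\leq\cG(\partial_m\varphi,\,\partial_m^2\varphi,\,\omega) \quad \text{if it touches from above}, \qquad
	\partial_t\varphi\geq\cG(\partial_m\varphi,\,\partial_m^2\varphi,\,\omega) \quad \text{if from below}. $$
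This includes the motions which solve $\partial_tX=\cG(\partial_mX,\,\partial_m^2X,\,\omega)$ in the classical or in the viscosity sense, for any extension of $\cG$ to $\eta\geq 0$ which is non-decreasing in $\eta$. A jump at $\eta=0$ is allowed.

Assumption~\ref{ass:law} covers the feedback~\eqref{eq:feedback} for every $\kappa>0$ and the standard headway $s_d=1/\rho$. It also covers the limit feedback, since $X^0$ obeys $\cG\equiv 0$ by Lemma~\ref{lem:comparison} and by its monotonicity in time.

\begin{theorem}
\label{thm:sharp}
Let $\alpha>1$, $0<\omega_-\leq\omega_+$, $R=\omega_+/\omega_-$ and $0<k<\Lambda(R)$. Let $\cG$ satisfy Assumption~\ref{ass:law}. Then there are a ring, a time horizon and smooth positive data, with $\min w_0=\omega_-$ and $\max w_0=\omega_+$, such that every motion $X$ which obeys $\cG$ satisfies
$$ J(X)>kJ^\ast. $$
If $\cG\equiv 0$, the length of the ring and the horizon may be prescribed arbitrarily.
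\end{theorem}

Together with Theorem~\ref{thm:bound} and Proposition~\ref{prop:limit}, this identifies the worst case.

\begin{corollary}
\label{cor:exact}
Fix $\alpha>1$, $a>2e^{-3/2}$, $L,\,T>0$ and $0<\omega_-\leq\omega_+$. Then
$$ \sup\ \lim_{\kappa\to 0^+}\frac{J(X^\kappa)}{J^\ast}=\Lambda\!\left(\frac{\omega_+}{\omega_-}\right), $$
the supremum being over the smooth positive data with $\min w_0=\omega_-$, $\max w_0=\omega_+$ and $J^\ast>0$.
\end{corollary}

\subsection{The extremal configuration}
In our example, a platoon fills the ring except for a short gap. The gap contains a small mass of vehicles, which become denser and slower in the direction of travel. Each of them sees a higher density ahead. Under the limit feedback, it waits until the platoon reaches it and only then starts, holding the platoon back. A planner would move all of them at once. A general law may add a drift to the waiting vehicles, and we choose the rear of the platoon so that it drifts at almost the same speed.

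\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textit{Step 1: parameters.} Fix $L,\,T>0$. The functions $G$, $H$ depend continuously on $W$ in the uniform norm. By Lemma~\ref{lem:hardy}, there is a smooth non-increasing $W$ on $[0,\,\ell]$, equal to $\omega_+$ near $0$ and to $\omega_-$ near $\ell$, with $\int_0^\ell G>k\int_0^\ell H$. By a dilation we make $\ell$ so small that, with $\lambda:=2L-\ell$,
\begin{equation}
	\left(\frac{\lambda}{2L}\right)^\alpha\int_0^\ell G\,dy>k\int_0^\ell H\,dy, \qquad G(\ell)\leq\frac{\ell}{\omega_-}\leq T, \qquad 8R^2\ell\leq\lambda.
	\label{eq:ell}
\end{equation}
Let $\delta>0$ and $\bar{v}:=\sup v_\infty+\delta/3$. By Assumption~\ref{ass:law}, there are $K>0$ and $\omega^\ast\in[\omega_-,\,\omega_+]$ such that, for all $c\geq K/2$, $\eta<0$ and $\omega$,
\begin{equation}
	\cG(c,\,\eta,\,\omega)\leq\bar{v}, \qquad \cG(c,\,0^-,\,\omega^\ast)>\bar{v}-\delta.
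	\label{eq:drift}
\end{equation}
In particular, $\bar{v}-\delta<\omega_+$.

\medskip
\noindent\textit{Step 2: data.} For small $\epsilon>0$, we choose smooth $2L$-periodic functions $0<\rho_0\leq 1$ and $\omega_-\leq w_0\leq\omega_+$ such that $\rho_0\geq\epsilon$ on $[\ell,\,\ell+\epsilon]$ and
$$ \rho_0(x)=
	\begin{cases}
		\epsilon e^{(x-\ell)/\epsilon} & \text{on } [0,\,\ell] \\
		1 & \text{on } [\ell+\epsilon,\,2L-\epsilon],
	\end{cases}
	\qquad
	w_0(x)=
	\begin{cases}
		W(x) & \text{on } [0,\,\ell] \\
		\omega^\ast & \text{on } [\ell+\epsilon,\,\ell+\frac{\lambda}{2R}] \\
		\omega_+ & \text{on } [\ell+\frac{\lambda}{R},\,2L].
	\end{cases}
$$
The data of the theorem are $\rho_0(x/N)/K$ and $w_0(x/N)$, on the ring of length $2NL$ with horizon $NT$, where $N$ is fixed in Step~4. Their motions are the functions $NX(t/N,\,Km/N)$, with $X$ a motion for $\rho_0$, $w_0$. This correspondence multiplies all costs by $N^2K^{-\alpha}$. Hence it suffices to prove $J(X)>kJ^\ast$ for the data $\rho_0$, $w_0$ and every motion $X$ which obeys
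$$ \cG_N(c,\,\eta,\,\omega):=\cG(Kc,\,K^2\eta/N,\,\omega). $$
Let $X$ be such a motion and $Z:=X-\bar{v}t$.

\medskip
\noindent\textit{Step 3: the vehicles in the gap wait.} We claim that, for $0<z\leq\ell$ and $0\leq t<G(z)$,
\begin{equation}
	Z(t,\,m(z))\leq z
	\label{eq:wait}
\end{equation}
once $\epsilon$ is below a threshold independent of $N$ and $X$.

By~\eqref{eq:drift}, the proof of Lemma~\ref{lem:comparison}(i) applies to $Z$ and to affine functions with slope greater than $\frac{1}{2}$. For $x\in(0,\,\ell]$, let $A_x$ be the tangent line to $X_0$ at $m(x)$, whose slope is $1/\rho_0(x)\geq 1/\epsilon$. Let $m^+:=m(2L-\epsilon)$. Since $\rho_0\leq\rho_0(x)$ on $[0,\,x]$ and $\rho_0\geq\rho_0(x)$ on $[x,\,2L-\epsilon]$, we have $X_0\leq A_x$ on $[0,\,m^+]$. Moreover $m(x)\leq\epsilon\rho_0(x)$. Thus, for small $\epsilon$ and $t\leq T$,
$$ A_x\geq x-\epsilon \quad \text{on } [0,\,m^+], \qquad A_x(m^+)\geq\frac{\lambda-2\epsilon}{\epsilon}\geq 2L+\omega_+T\geq Z(t,\,m^+). $$

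Let $h:=z/n$, $x_j:=jh$ and $t_j:=\sum_{i=0}^{j-1}(h-\epsilon)/W(x_i)\leq T$ for $0\leq j\leq n$, where $\epsilon<h$. We show by induction that $Z(t,\,m(x_j))\leq x_j$ for $t\leq t_j$. The case $j=0$ is trivial. If the statement holds for $j$, then the speed limit gives
$$ Z(t,\,m(x_j))\leq x_j+W(x_j)(t_{j+1}-t_j)=x_{j+1}-\epsilon \qquad \text{for } t\leq t_{j+1}. $$
So $Z\leq A_{x_{j+1}}$ on the parabolic boundary of $[0,\,t_{j+1}]\times[m(x_j),\,m^+]$, hence in the whole rectangle. Evaluating at $m(x_{j+1})$ completes the induction. Since $t_n\to G(z)$ as first $\epsilon\to 0^+$ and then $n\to\infty$, claim~\eqref{eq:wait} follows.

\medskip
\noindent\textit{Step 4: the rear of the platoon follows the drift.} Let $m_1$, $m_2$, $m_3$ be the labels of the points $\ell+\epsilon$, $\ell+2\epsilon$, $\ell+\frac{\lambda}{2R}$. Then $X_0'=1$ on $[m_1,\,m_3]$, and $m_3-m_2>2R\ell$ for small $\epsilon$ by~\eqref{eq:ell}. Hence there is a smooth function $\psi$ on $[m_1,\,m_3]$ with
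$$ \psi''>0, \qquad \psi(m_2)=\psi'(m_2)=0, \qquad \psi'\leq\tfrac{1}{2}, \qquad \psi(m_1),\,\psi(m_3)\geq R\ell. $$
The function $\varphi:=X_0-\psi+(\bar{v}-\delta)t$ satisfies $\varphi\leq X_0\leq X$ on the parabolic boundary of $[0,\,\ell/\omega_-]\times[m_1,\,m_3]$. Furthermore, $\partial_m\varphi\geq\frac{1}{2}$ and $\partial_m^2\varphi<0$. The continuous functions $\cG_N(\partial_m\varphi,\,\partial_m^2\varphi,\,\omega^\ast)$ of $m$ are non-decreasing in $N$, and by~\eqref{eq:drift} their pointwise limit exceeds $\bar{v}-\delta=\partial_t\varphi$. By compactness, we can fix $N$ so that they exceed $\partial_t\varphi$ on all of $[m_1,\,m_3]$. Then $\varphi$ cannot touch $X$ from below, so $X\geq\varphi$ in the rectangle. In particular,
\begin{equation}
	Z(t,\,m_2)\geq\ell-\delta t \qquad \text{for } t\leq G(\ell).
	\label{eq:rear}
\end{equation}
If $\cG\equiv 0$, we may take $K=N=1$, so that $L$ and $T$ are unchanged.

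\medskip
\noindent\textit{Step 5: cost of the feedback.} Let $C(z):=\lambda^\alpha\left[(\lambda+z)^{1-\alpha}-(2L)^{1-\alpha}\right]$. Since $C(\ell)=0$ and $C'(z)=-(\alpha-1)\lambda^\alpha(\lambda+z)^{-\alpha}$,
\begin{equation}
	(\alpha-1)\left(\frac{\lambda}{2L}\right)^\alpha(\ell-z)\leq C(z)\leq(\alpha-1)(\ell-z), \qquad 0\leq z\leq\ell.
	\label{eq:C}
\end{equation}
Let $0<z\leq\ell$ and $t<G(z)$. The vehicles with labels in $[m_2,\,M+m(z)]$ have mass between $\lambda-3\epsilon$ and $M$. By~\eqref{eq:wait} and~\eqref{eq:rear}, at time $t$ they occupy an interval of length at most $\lambda+z+\delta t$. Jensen's inequality gives
$$ E_X(t)\geq(\lambda-3\epsilon)^\alpha(\lambda+z+\delta t)^{1-\alpha}-M^\alpha(2L)^{1-\alpha}. $$
We let $\epsilon\to 0^+$, so that $M\to\lambda$, and then let $z$ decrease to $G^{-1}(t)$. By Fatou's lemma, however $X$ is chosen for each $\epsilon$,
\begin{equation}
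	\liminf_{\epsilon\to 0^+}J(X)\geq\int_0^{G(\ell)}C\!\left(G^{-1}(t)+\delta t\right)dt.
	\label{eq:cost.feedback}
\end{equation}
As $\delta\to 0^+$, the right-hand side converges to a limit which, by~\eqref{eq:C}, is at least
\begin{equation}
	(\alpha-1)\left(\frac{\lambda}{2L}\right)^\alpha\int_0^{G(\ell)}\left(\ell-G^{-1}(t)\right)dt=(\alpha-1)\left(\frac{\lambda}{2L}\right)^\alpha\int_0^\ell G\,dy.
	\label{eq:cost.G}
\end{equation}

\medskip
\noindent\textit{Step 6: a better motion.} Let $z_\ast(t):=\ell-D(t)$ and
$$ \Xi(t,\,x):=
	\begin{cases}
		\min\left\{\ell,\ \min_{x\leq z\leq\ell}\left(z+tW(z)\right)\right\} & \text{if } 0\leq x\leq\ell \\
		x+z_\ast(t)(x-\ell)/\lambda & \text{if } \ell\leq x\leq 2L.
	\end{cases}
$$
Since $\Xi(t,\,0)=z_\ast(t)$, this function has a Lipschitz extension with $\Xi(t,\,x+2L)=\Xi(t,\,x)+2L$. It is non-decreasing in both variables and $\Xi(0,\,x)=x$. Moreover, $\partial_t\Xi\leq W(x)$ on $[0,\,\ell]$ and $\partial_t\Xi\leq\omega_+(x-\ell)/\lambda\leq w_0(x)$ on $[\ell,\,2L]$. Thus $\gamma X_0(m)+(1-\gamma)\Xi(t,\,X_0(m))$ is a motion for every $\gamma\in(0,\,1)$. Its excess congestion at time $t$ is
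$$ \int_0^{2L}\rho_0^\alpha\left(\gamma+(1-\gamma)\partial_x\Xi\right)^{1-\alpha}dx-M^\alpha(2L)^{1-\alpha}, $$
which converges boundedly to $C((1-\gamma)z_\ast(t))$ as $\epsilon\to 0^+$. Letting then $\gamma\to 0^+$ and using~\eqref{eq:C} and~\eqref{eq:HD}, we get
\begin{equation}
	\limsup_{\epsilon\to 0^+}J^\ast\leq\int_0^TC(z_\ast(t))\,dt\leq(\alpha-1)\int_0^\ell H\,dy.
	\label{eq:cost.optimal}
\end{equation}
By~\eqref{eq:ell} and~\eqref{eq:cost.feedback}--\eqref{eq:cost.optimal}, $J(X)>kJ^\ast$ if first $\delta$ and then $\epsilon$ are taken small enough.
\end{proof}

\section{Flux maximisation}
\label{sect:flux}
The second problem posed in~\cite{CPT} is the maximisation of
$$ J_{\rho V}(u)=\int_0^T\int_0^{2L}\left(\frac{\rho wu}{a+u}-\mu F(u)\right)dx\,dt $$
subject to~\eqref{eq:GSOM}, with $\mu>0$ fixed. The instantaneous control $u^\ast$ solves $(a+u^\ast)^2\log u^\ast=a\rho w/\mu$, i.e. it maximises pointwise the integrand, which is strictly concave in $u$. Here the sharp factor follows from an elementary argument.

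\begin{proposition}
Along any solution of~\eqref{eq:GSOM} with the feedback $u^\ast$, we have $J_{\rho V}(u)\leq(1+a)J_{\rho V}(u^\ast)$ for every smooth control $u>0$ acting on the same data. The factor $1+a$ cannot be lowered, even for constant data.
\end{proposition}
\begin{proof}
The quantity $S:=\int_0^{2L}\rho w\,dx$ is conserved. Since $F\geq 0$, every control satisfies $J_{\rho V}(u)\leq TS$. Since $F(1)=0$, the integrand at $u^\ast$ is at least $\rho w/(1+a)$, whence $J_{\rho V}(u^\ast)\geq TS/(1+a)$.

Let $\rho_0$, $w_0$ be constant. The closed-loop model then has a constant solution, and $u^\ast\to 1$ as $\rho_0\to 0^+$. Hence $J_{\rho V}(u^\ast)/(TS)\to 1/(1+a)$. It remains to show that $\sup_uJ_{\rho V}(u)=TS$ for all constant data.

Given $k>1$ and $\delta>0$, take a smooth $2L$-periodic function $U$ with range $[1,\,k]$, equal to $1$ outside a fraction $\delta$ of its period. Let $c:=w_0k/(a+k)$ and $u(t,\,x):=U(n(x-ct))$, with $n$ a positive integer. A maximum point of $U$ gives $n$ vehicle trajectories of speed $c$, at distance $2L/n$ from one another. Trajectories do not cross, so every vehicle covers a distance of at least $cT-2L/n$. Therefore
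$$ J_{\rho V}(u)\geq M\left(cT-\frac{2L}{n}\right)-2LT\mu\delta F(k). $$
As $n\to\infty$, $\delta\to 0^+$ and finally $k\to+\infty$, the right-hand side tends to $TMw_0=TS$.
\end{proof}

\section{Conclusions}
\label{sect:conclusions}
We have determined how far the instantaneous controls of~\cite{CPT} can be improved on a ring road under Assumption~\ref{ass:main}. For the excess congestion, in the limit of vanishing penalisation, the best possible gain is the factor $\Lambda(R)$. It is due only to the differences among the drivers and remains below $4$ however large these differences are. For the range of markers $[0.5,\,0.55]$ used in the simulations of~\cite{CPT}, the limit feedback exceeds the optimal cost by less than $10\%$. No local law satisfying Assumption~\ref{ass:law} offers a better guarantee. For the flux, the best possible gain is the factor $1+a$, which is approached by gathering the vehicles into short platoons.

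These results take the macroscopic model~\eqref{eq:GSOM} as given and do not concern its kinetic derivation. They do not cover discontinuous data or exact vacuum. We also leave open the exact ratio for the congestion problem with a fixed penalisation $\mu>0$, and the gain obtainable from feedbacks with memory or with non-local information.

\end{document}
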